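# On the Number of Lower Level Solutions Needed for Stackelberg Problems with Unseparate Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how the cost of finding an approximately stationary Stackelberg solution grows with the number $n$ of the leader's variables. The follower's problem is jointly convex, strongly convex in the follower's variables, and satisfies Slater's condition. The number, curvature and degeneracy of its constraints are unrestricted. The leader is unconstrained and the accuracy is a small constant. Consider methods that examine the data only at the follower's response or at its barrier approximation, as implicit differentiation does. It is proved that $O(n)$ lower level solutions suffice, and that every such randomized method needs $\Omega(n/\log^4 n)$, even with exact derivatives of all orders. A method that sees the follower's entire problem near each trial decision still needs $\Omega((n/\log n)^{1/3})$ trials, on problems whose constants are polylogarithmic in $n$. Both lower bounds hold for a follower with two variables and one convex constraint. For separate constraints, and for min–max problems, the cost is independent of $n$.**

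## I. Introduction

In a Stackelberg problem, each evaluation of the leader's objective requires solving the follower's problem. This paper asks how many evaluations are needed when the constraints are *unseparate*, that is, when the follower's feasible set depends on the leader's decision.

Shimizu and Aiyoshi [18] replaced the follower's problem by a barrier problem, differentiated the resulting implicit function, and passed the gradient to a nonlinear programming method. Their convergence theorem uses an interior point but no linear independence of the constraints. They reported severe sensitivity for small barrier parameters, and attributed it to the barrier method.

Later work on this approach has assumed more. Jiang *et al.* [11] analyze the barrier method under linear independence. Kornowski *et al.* [14] treat linear constraints of full rank with a Lipschitz response. They reach a stationary point in the sense of [10], [20] at a cost linear in $n$, or independent of $n$ if exact multipliers are available, and they propose the extension to general convex constraints. Under Slater's condition alone the response need not be Lipschitz (see [16]), so the dimension-free methods for Lipschitz functions [20], [9] do not apply. Bounds for approximate Karush–Kuhn–Tucker points, such as [1], concern a different stationarity notion.

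Known lower bounds treat followers without strong convexity [7], the condition number of smooth problems [6], or general Lipschitz functions [12], [13]. The last kind does not transfer by rescaling, because a steep function is in general not the response of a well-conditioned follower (see inequality (3) below).

We prove three results, for fixed accuracy.

1) A randomized form of the barrier method needs $O(n)$ lower level solutions (Theorem 1).
2) Every method based on the implicit function needs $\Omega(n/\log^4 n)$ of them, with any barrier parameter or with no barrier at all (Theorem 2).
3) Every method that is local in the leader's variables needs $\Omega((n/\log n)^{1/3})$ calls, on problems with polylogarithmic constants (Theorem 3). This includes value-function penalty methods.

The lower bounds are the main contribution. Theorem 2 fixes the dimension dependence of the implicit function approach up to logarithms. Theorem 3 excludes any dimension-free bound that is polynomial in the Lipschitz, strong convexity and Slater constants. Such bounds do hold for separate constraints. The difficulty is therefore caused by the coupling, and no improvement of the barrier removes it.

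Theorem 1 uses the algorithm of [9] with the smoothing of [15]. The construction for Theorem 2 is a randomized lamination of Hessians, a device from the calculus of variations [8]. Theorem 3 builds on the hidden chains of [17], [5] and on the idea of a wall function [4].

## II. Formulation of the Stackelberg Problem

The leader chooses $x\in R^n$, and the follower replies with $y\in R^p$. We consider

$$\min_x\ F(x)=f_1(x,y(x)) \tag{1a}$$

$$\text{where } y(x) \text{ minimizes } f_2(x,y) \text{ subject to } g_2(x,y)\le 0. \tag{1b}$$

Let $b$ be a barrier: a nonnegative, nondecreasing convex function on the negative orthant that tends to infinity at its boundary. For $r>0$, let $y^r(x)$ minimize

$$P^r(x,y)=f_2(x,y)+r\,b(g_2(x,y)). \tag{2}$$

Put $y^0=y$ and $F^r(x)=f_1(x,y^r(x))$.

Fix $0<\delta,\epsilon\le1$ and $\Delta,\Lambda\ge1$. Let $U$ be the ball of radius $100\Delta/\epsilon$ about the origin. We assume that the following hold for some convex set $Y$ of diameter at most $\Lambda$.

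a) The function $f_2$ and the components of $g_2$ are convex in $(x,y)$, and $f_2-|y|^2/(2\Lambda)$ is convex on the feasible part of $U\times Y$.

b) For $x\in U$, the solution $y(x)$ exists, and $Y$ contains the ball of radius $1/\Lambda$ about it.

c) The functions $f_1$, $f_2$, $\nabla f_2$ and each component of $g_2$ are $\Lambda$-Lipschitz on $U\times Y$.

d) For $x\in U$, some $y\in Y$ makes every component of $g_2(x,y)$ at most $-1/\Lambda$.

e) $F(x)-\inf_U F\le\Delta$ for $|x|\le1$.

We call $x$ *$(\delta,\epsilon)$-stationary* if there is no unit vector $w$ such that

$$F(z+tw)\le F(z)-\epsilon t$$

whenever $t\ge0$ and both $z$ and $z+tw$ lie in the open ball $B(x;\delta)$. For locally Lipschitz $F$, the separation theorem identifies this with Goldstein's condition: some convex combination of Clarke subgradients taken in $B(x;\delta)$ has norm less than $\epsilon$.

A method selects points $x$ adaptively, possibly at random, and finally outputs a point. We distinguish two kinds of calls.

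- An *implicit call* specifies $x$, a barrier, and $r\ge0$. It returns $y^r(x)$ and any information determined by $f_1,f_2,g_2$ in an arbitrarily small neighborhood of $(x,y^r(x))$. This includes the multipliers and all existing derivatives of $y^r$ and $F^r$.
- A *full call* specifies $x$. It returns any information determined by $f_1,f_2,g_2$ on $N\times R^p$, for an arbitrarily small neighborhood $N$ of $x$. This includes the lower level solutions for all perturbed objectives $f_2+tf_1$.

Answers and methods are assumed measurable. Computation between calls is free. The letters $c,C$ denote positive absolute constants, and other auxiliary symbols are local to their section.

## III. Upper Bound Using a Barrier Method

The gradient of the implicit function may be very large at individual points. We first bound its mean square.

*Lemma 1:* Let a)–d) hold, and let $r$ be zero or sufficiently small. In the interior of $U/2$, the function $F^r$ is continuous and has a square integrable weak gradient. The mean of $|\nabla F^r|^2$ over any ball of radius $\delta/2$ there is at most $G^2=C\Lambda^5n/\delta$. Moreover, $F^r\to F$ uniformly on $U$ as $r\to0$.

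*Proof:* Let $V^r(x)$ be the minimum value of (2), or of (1b) if $r=0$. It is convex in $x$. Moving a fraction $\theta$ of the way from $y(x)$ to the point in d) gives

$$V^0\le V^r\le V^0+\Lambda^2\theta+r\,b(-\theta\mathbf 1/\Lambda).$$

So $V^r\to V^0$ uniformly. By a) and b), $y^r\to y$ uniformly, and $y^r\in Y$ for small $r$. By c), the oscillation of $V^r$ on $U$ is at most $C\Lambda^2$ times the radius of $U$. Hence $V^r$ is $C\Lambda^2$-Lipschitz on $U/2$.

The midpoint of $y^r(x+u)$ and $y^r(x-u)$ is feasible at $x$. Thus a) yields

$$|y^r(x+u)-y^r(x-u)|^2\le4\Lambda\,[V^r(x+u)+V^r(x-u)-2V^r(x)]. \tag{3}$$

This proves continuity. Put $u=te_i$, divide by $4t^2$, sum over $i$, and integrate against a smooth $k\ge0$ of compact support in $U/2$. As $t\to0$, we find that $y^r$ has weak derivatives, with

$$\int\sum_i|\partial_iy^r|^2k\le-\Lambda\int\nabla V^r\cdot\nabla k\le C\Lambda^3\int|\nabla k|.$$

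Let $k$ tend to the uniform density on a ball of radius $\delta/2$, so that the last integral tends to $2n/\delta$. It remains to use $|\nabla F^r|^2\le\Lambda^2(n+\sum_i|\partial_iy^r|^2)$. ■

In particular, $F^r$ has partial derivatives almost everywhere, and an implicit call supplies them. Set

$$J=\lceil64\Delta/(\delta\epsilon)\rceil,\qquad M=\lceil(32G/\epsilon)^2\rceil,\qquad D=\delta/(2M).$$

Starting from $x=0$, perform $J$ stages. Each stage sets $d=0$ and repeats the following steps $M$ times.

1) Draw $z$ uniformly from the segment $[x,x+d]$, and $u$ uniformly from $B(0;\delta/2)$.
2) Obtain $g=\nabla F^r(z+u)$.
3) Replace $x$ by $x+d$. Then replace $d$ by the projection of $d-Dg/(G\sqrt M)$ onto the ball of radius $D$.

Output the starting point of a uniformly chosen stage.

*Theorem 1:* Let a)–e) hold, and let $r$ be zero or sufficiently small. This method outputs a $(\delta,\epsilon)$-stationary point with probability at least $3/4$. It uses at most $C\Lambda^5\Delta\,n\,\delta^{-2}\epsilon^{-3}$ implicit calls.

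*Proof:* All points used lie in the interior of $U/2$. Let $S^r(z)$ be the mean of $F^r$ over $B(z;\delta/2)$. Then $g$ is unbiased for $\nabla S^r(z)$, and $g\cdot d$ is unbiased for the change of $S^r$ in that step.

Since projection is nonexpansive, the steps of one stage satisfy

$$\sum g\cdot d\le-D\Big|\sum g\Big|+\frac{DG\sqrt M}{2}+\frac{D}{2G\sqrt M}\sum|g|^2 .$$

Also $E|\sum(g-\nabla S^r(z))|\le G\sqrt M$. For small $r$, the total decrease of $S^r$ is at most $2\Delta$. The chosen stage therefore satisfies

$$E\Big|\frac1M\sum\nabla S^r(z)\Big|\le\frac{2\Delta}{JDM}+\frac{2G}{\sqrt M}\le\frac\epsilon8 .$$

For small $r$ we also have $|\nabla S^r-\nabla S^0|\le(2n/\delta)\sup|F^r-F|\le\epsilon/2$. If the output is not stationary, some unit $w$ then satisfies $w\cdot\nabla S^r(z)\le-\epsilon/2$ throughout the stage. By Markov's inequality, this has probability at most $1/4$. ■

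## IV. Lower Bound for the Implicit Function Approach

Write $\sigma(a)=\log(1+e^a)$. All our difficult problems have $p=2$ and

$$f_1=y_1,\qquad f_2=\sigma(y_2+y_1^2)^2,\qquad g_2=\varphi(x,y_1)-y_2. \tag{4}$$

Only $\varphi$ is unknown to the method, which may make calls anywhere in $R^n$.

*Lemma 2:* Let $\varphi$ be convex on $R^n\times R$, and let $\varphi(x,t)+t^2$ attain its minimum in $t$ at $F(x)$. Suppose that, for some $A\ge1$,

$$|F(x)|\le A(1+|x|),\qquad 0\le\varphi(x,t)+t^2\le A(1+|x|^2+t^2).$$

Then $y_1^r(x)=F(x)$ in (4), for every barrier and every $r\ge0$. Assumptions a)–d) hold with $\Lambda$ polynomial in $A$ and $\Delta/\epsilon$.

*Proof:* In terms of the slack $s=-g_2$, we have $f_2=\sigma(\varphi(x,y_1)+y_1^2+s)^2$. For each $s$, this is minimized exactly at $y_1=F(x)$.

Take for $Y$ a box of polynomial size that contains all responses over $U$ with a unit margin. Slack $s=1$ gives d). The growth bound and convexity of $\varphi$ give c).

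The function $\psi=\sigma^2$ is increasing and convex, with $\psi',\psi''\ge1/2$ on $[0,\infty)$. The Hessian of $f_2$ is

$$\psi''\,(2y_1,1)^T(2y_1,1)+2\psi'\operatorname{diag}(1,0).$$

On the feasible set, its least eigenvalue is at least $c/(1+y_1^2)$. This gives a). ■

We shall construct a map $\Phi(x)\approx x$ whose Jacobian is nearly diagonal and has trace comparable to $n$ everywhere. Nevertheless, almost all its components will be locally constant at the points a method can find. The diagonal entries repeatedly play "double or nothing," on finer and finer spatial scales.

Let $n$ be large, and let $L$ be the largest integer with $2^L\le n/(1000\log^3n)$. There are $K=Ln$ steps, arranged in $L$ rounds. Each round treats the coordinates $1,\dots,n$ in turn.

Put $\omega=n^{-5}$. Choose a smooth $\xi:R\to[-1,1]$ with $\xi(a+1/2)=-\xi(a)$ and $\xi=1$ on $[\omega,1/2-\omega]$. Let $\xi_1,\xi_2$ be periodic functions with $\xi_1'=\xi$ and $\xi_2'=\xi_1$. Choose three smooth cutoffs with values in $[0,1]$:

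- $\chi_1$ is $0$ below $1/4$ and $1$ above $1/2$;
- $\chi_2$ is $1$ on $[1/2,3/2]$ and $0$ outside $[1/3,2]$;
- $\chi$, defined on $R^n$, is $1$ for $|x|\le1/4$ and $0$ for $|x|\ge1/2$.

For scales $\rho_k$ specified below, define the random fields

$$\theta_k(x)=\sum_{z\in(\rho_k/(2\sqrt n))Z^n}u_{k,z}\,\chi((x-z)/\rho_k),$$

where the $u_{k,z}$ are independent and uniform on $[0,1]$.

Start with $\Phi(x)=x$, $\Psi(x)=|x|^2/2$, and weights $m_i(x)=1$. Write $M=\sum_im_i$. At step $k$, which treats coordinate $i$, use the current functions to define

$$\gamma_k=\chi_1(m_i)\chi_2(M/n),\qquad a_k=\gamma_km_i,\qquad\alpha_k=\Phi_i/\lambda_k+\theta_k .$$

Then make the simultaneous replacements

$$m_i\leftarrow m_i+a_k\,\xi(\alpha_k) \tag{5a}$$

$$\Phi_i\leftarrow\Phi_i+\lambda_k\gamma_k\,(\theta_k+\xi_1(\alpha_k)) \tag{5b}$$

$$\Psi\leftarrow\Psi+\lambda_k^2\,(\gamma_k/m_i)\,\xi_2(\alpha_k). \tag{5c}$$

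The quotient in (5c) is zero where $m_i\le1/4$.

*Lemma 3:* There are deterministic numbers $\rho_1>\dots>\rho_K>0$ and $\lambda_k>0$ for which the following hold, for all $x$ and all values of the $u_{k,z}$.

i) During round $\ell$, $0\le m_i\le2^\ell$ and $n/4\le M\le3n$.

ii) For $j<k$, each of $\alpha_j$, $\xi(\alpha_j)$, $a_j$ changes by at most $n^{-10}$ over a distance $\rho_k$.

iii) After step $K$, $|\Phi-x|\le1$ and $|\Psi-|x|^2/2|\le1$. Both $\nabla\Phi$ and $\nabla^2\Psi$ are within $1/100$ of $\operatorname{diag}(m)$ in operator norm.

*Proof:* A step multiplies one weight by a factor in $[0,2]$. It changes $M$ by at most $2^L\le n/12$, and only when $n/3<M<2n$. This proves i).

Choose $\rho_1,\lambda_1,\rho_2,\lambda_2,\dots$ in this order. By induction, the derivatives of each positive order of $\Phi$ and $m$ have deterministic uniform bounds. Hence $\rho_k$ can be chosen to satisfy ii). Differentiating (5) gives

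$$\nabla\Phi_i^{\rm new}=(1+\gamma_k\xi(\alpha_k))\nabla\Phi_i+O(\lambda_k),$$

$$\nabla^2\Psi^{\rm new}=\nabla^2\Psi+\frac{\gamma_k\xi(\alpha_k)}{m_i}\nabla\Phi_i\nabla\Phi_i^T+O(\lambda_k),$$

with constants fixed before $\lambda_k$ is chosen.

Let $e_k$ be the larger of the two matrix errors in iii) after step $k$. Since $m_i\ge1/4$ wherever $\gamma_k\ne0$, we get $e_k\le4e_{k-1}+O(\lambda_k)$ as long as $e_{k-1}\le1/4$. Choose $\lambda_k$ so that the last term is at most $5^{-K}/100$, and so that $\Phi$ and $\Psi$ change by at most $1/K$. This proves iii). ■

From now on, $\Phi$ and $\Psi$ denote the final functions. Let $w$ be uniform on $\{\pm n^{-1/2}\}^n$, and let $v=w+n^{-2}g$ for an independent standard Gaussian vector $g$. Call $(w,v)$ *admissible* if $|v-w|\le1/(100n)$. This has probability $1-o(1)$. For admissible pairs, define

$$F(x)=\sigma\Big(v\cdot\Phi(x)+\tfrac1{10}\sqrt{1+|x|^2}\Big),\qquad V=60\,(\Psi+|x|^2/2+1),$$

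$$\varphi(x,t)=\sup_z\big[V(z)+\nabla V(z)\cdot(x-z)+F(z)^2-2F(z)t\big]. \tag{6}$$

*Lemma 4:* These functions satisfy the hypotheses of Lemma 2 with an absolute constant $A$, and e) holds with $\Delta=10$. The answer to an implicit call at $x$ is determined by $F$ and $V$ near $x$. Every $(1,1/250)$-stationary point satisfies $w\cdot x<-|x|/11$.

*Proof (Realization of the Response):* Let $V_1=\Psi+|x|^2/2$, and put

$$D(x,z)=V_1(x)-V_1(z)-\nabla V_1(z)\cdot(x-z).$$

Lemma 3 gives $D(x,z)\ge0.49|x-z|^2$ and $v^T\nabla^2V_1v\le5$. With $\beta=v\cdot(\nabla V_1(x)-\nabla V_1(z))$, it follows that

$$0\le D(x+tv,z)\le D(x,z)+\beta t+5t^2/2\quad\text{for all }t.$$

Hence $\beta^2\le10D(x,z)$. The function $v\cdot(\Phi-\nabla V_1)$ is $1.1$-Lipschitz, so

$$|F(x)-F(z)|\le|\beta|+1.2|x-z|\le5\sqrt{D(x,z)}.$$

Consequently $60D(x,z)\ge2(F(x)-F(z))^2+|x-z|^2$. Now (6) can be written as

$$\varphi(x,t)+t^2=V(x)+\sup_z\big[(t-F(z))^2-60D(x,z)\big].$$

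The bracket equals $(t-F(x))^2$ at $z=x$, and it is always at most $2(t-F(x))^2-|x-z|^2$. Together with Lemma 3 iii), this verifies the hypotheses of Lemma 2.

It also shows that only points with $|z-x|\le|t-F(x)|$ matter in (6). Thus $\varphi$ near $(x,F(x))$ depends only on $F$ and $V$ near $x$. Assumption e) holds because $F\ge0$ everywhere and $F\le3$ on the unit ball.

*(Location of the Stationary Points):* Since $M\ge n/4$, the derivative of $v\cdot\Phi$ along $w$ is everywhere at least $1/5$. If $v\cdot x\ge-|x|/10$, the argument of $\sigma$ is at least $-3$ on $B(x;1)$. There,

$$w\cdot\nabla F\ge\sigma'(-3)\,(1/5-1/10)>1/250 .$$

A stationary point therefore has $v\cdot x<-|x|/10$, which implies the assertion. ■

The next lemma is the central step. A call can control the outcome of only one step of (5), and the exposed coordinates can be charged to the controlled steps.

*Lemma 5:* Fix an admissible pair and a deterministic method that makes implicit calls at $x_1,\dots,x_Q$, where $Q\le n$. With probability $1-o(1)$ over the $u_{k,z}$, all but $CQ\log^3n$ components of $\Phi$ are locally constant at every $x_q$.

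*Proof (Classification of the Steps):* For $q\ge2$, let the *parent* of $q$ be an earlier call nearest to $x_q$. Let $k_q$ be the largest $k\le K$ for which their distance is at most $\rho_k$, where $\rho_0=\infty$. Put $k_1=0$. The steps $k>k_q$ are called *fresh* at $q$.

Define the *origin* $o(q,k)$ to be $q$ if $k\ge k_q$, and the origin of step $k$ at the parent otherwise. By Lemma 3 ii), the values of $\alpha_k$, $\xi(\alpha_k)$, $a_k$ at $q$ and at $o(q,k)$ differ by at most $n^{-9}$. The definition also gives

$$o(q,k)=q'\quad\Longrightarrow\quad o(q,j)=o(q',j)\ \text{ for all } j\le k. \tag{7}$$

Call step $k$ *forced* at $q$ if $k=k_{o(q,k)}$. Any run of consecutive unforced steps has a single origin, at which all these steps are fresh.

*(Behavior of the Fresh Steps):* Reveal the variables that affect $\theta_k$ near $x_q$, in lexicographic order of $(q,k)$. By Lemma 4, $x_q$ is determined by the variables revealed at earlier calls.

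Suppose that step $k$ is fresh at $q$. The lattice point nearest to $x_q$ has coefficient one in $\theta_k(x_q)$, and its variable has not yet been revealed. Thus $\alpha_k(x_q)$ is conditionally uniform modulo one, while $a_k(x_q)$ is already known.

With probability $1-o(1)$, no fresh phase lies within $2\omega$ of $Z/2$. At every unforced step, $\xi(\alpha_k)$ is then locally constant at $x_q$, with the same value $\pm1$ as at its origin.

Put $\beta_\ell=1/(8L2^\ell)$. At a fresh step, the conditional mean of $\exp(\pm\beta_\ell a_k\xi(\alpha_k)-\beta_\ell^2a_k^2/2)$ is at most one. Apply Markov's inequality to products of these factors, and take a union bound over at most $Ln^3$ intervals. With probability $1-o(1)$, every interval $I$ of fresh steps within a round $\ell$ of any call satisfies

$$\Big|\sum_Ia_k\xi(\alpha_k)\Big|\le\frac{\beta_\ell}2\sum_Ia_k^2+\frac{5\log n}{\beta_\ell}. \tag{8}$$

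Assume that both events occur.

*(Control of the Total Weight):* Suppose that round $\ell$ has fewer than $2^{L-\ell}$ forced steps at $q$. Any initial part of this round consists of forced steps and at most $2^{L-\ell}$ unforced runs. Apply (8) at the origin of each run. Over the whole round, $\sum a_k^2\le3n2^{\ell-1}$ by Lemma 3 i). Hence $M(x_q)$ changes within the round by at most

$$\frac{3n}{32L}+41\cdot2^LL\log n+1\le\frac n{5L}.$$

The term $1$ covers the differences between $q$ and the origins.

Let $\ell(q)$ be the first round with at least $2^{L-\ell}$ forced steps at $q$, or $L+1$ if there is none. Before that round, $|M(x_q)-n|\le n/5$. So $\chi_2(M/n)=1$ near $x_q$.

*(Counting the Coordinates):* Set aside the at most $Q$ coordinates treated at the steps $k_q$. Consider any other coordinate $i$ in the rounds before $\ell(q)$.

Its weight doubles near $x_q$ until its first outcome $\xi=-1$. At that step the weight becomes zero near $x_q$, and (5b) gives

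$$\nabla\Phi_i^{\rm new}=\nabla\Phi_i+\lambda_k\nabla\theta_k-\lambda_k\nabla\alpha_k=0$$

there. All later steps for $i$ have $\gamma_k=0$ near $x_q$, so $\Phi_i$ remains locally constant.

Let $E(q)$ be the set of coordinates, not set aside, that survive all rounds before $\ell=\ell(q)$. Each has weight $2^{\ell-1}$, so

$$|E(q)|\le(6n/2^L)\,2^{L-\ell}\le C\,2^{L-\ell}\log^3n .$$

The calls with $\ell(q)=L+1$ thus contribute at most $CQ\log^3n$ coordinates.

For $\ell\le L$, (7) shows that $E(q)$ is determined by the pair $(\ell,\,o(q,(\ell-1)n))$. The forced steps of round $\ell$ at $q$ have at least $2^{L-\ell}$ distinct origins $q'$. Each $q'$ determines this pair, since $k_{q'}$ lies in round $\ell$ and (7) applies. Hence the sum of $2^{L-\ell}$ over the distinct pairs is at most $Q$. This completes the count. ■

*Theorem 2:* Let $\delta\le1$, $\epsilon\le1/250$, and $\Delta=10$. There is a $\Lambda$, depending only on $\epsilon$, such that the following holds for all large $n$. Suppose that a randomized method using implicit calls finds, with probability at least $1/2$, a $(\delta,\epsilon)$-stationary point of every problem (4) satisfying a)–e). Then it makes at least $cn/\log^4n$ calls in the worst case.

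*Proof:* A $(\delta,\epsilon)$-stationary point is also $(1,1/250)$-stationary. Suppose that the method makes at most $cn/\log^4n$ calls. Fix its random seed and apply it to the random problem above.

A simulator who knows all the $u_{k,z}$ can answer a call at $x_q$ by linear measurements of $v$. It measures $v\cdot\Phi(x_q)$, together with those $v_i$, not yet measured, for which $\Phi_i$ is not locally constant at $x_q$. For small $c$, Lemma 5 shows that $N=\lfloor n/(10^4\log n)\rfloor$ measurements suffice with probability $1-o(1)$. The simulator stops if it needs more.

We may orthonormalize the measurement directions. Given $w$ and the past, each measurement is a number in $[-1,1]$ plus Gaussian noise of variance $n^{-4}$. It therefore carries at most $\frac12\log(1+n^4)\le3\log n$ nats of information on $w$.

A point $x$ independent of $w$ satisfies $w\cdot x<-|x|/11$ with probability at most $e^{-n/242}$, by Hoeffding's inequality. By Fano's inequality, the simulator's output does so with probability at most

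$$242\,(3N\log n+\log2)/n<1/10 .$$

By Lemma 4, the method succeeds with probability at most $1/10+o(1)$. Averaging over its seed gives a problem on which it succeeds with probability less than $1/2$. ■

## V. Lower Bound for General Local Methods

A full call reveals (6) far from the response, where the argument of Section IV does not apply. We now hide information for all values of $y$ at once.

Let $n$ be large, $T=\lfloor(n/\log n)^{1/3}\rfloor$, and $\eta=50T^{-3/2}$. Let $v_1,\dots,v_T$ be orthonormal in $R^n$. Write $x_i=v_i\cdot x$, $x^\perp=x-\sum x_iv_i$, and $\varrho=\sqrt{1+|x^\perp|^2}$. For $j=1,2$, define

$$W_j(x)=\max\{u\cdot(x,1):\ u\in R^{n+1},\ |u|\le1,\ |u\cdot(v_i,0)|\le j\eta\ \text{ for all } i\}. \tag{9}$$

These functions are convex, nonnegative and 1-Lipschitz. Equivalently,

$$W_j=\max_{|a|_\infty\le j\eta}\Big[\sum a_ix_i+\varrho\sqrt{1-|a|^2}\Big].$$

Put $D=2W_1-W_2$, and regard it as a function of $(x_1,\dots,x_T,\varrho)$. It vanishes at $\varrho=0$. Its slope in $\varrho$ lies in $[3/4,2]$, and it is $4\eta$-Lipschitz in each $x_i$. In particular, $3\varrho/4\le D\le2\varrho$. Define

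$$z_i=x_i/(8\eta),\qquad\tau=D/8,\qquad\zeta_i^\pm=\pm z_i-\tau .$$

Let $\vartheta(a)=a_+^6/(1+a_+)^5$. For $a>0$,

$$\vartheta(a)\ge a-5,\qquad\vartheta(a)/a\le\vartheta'(a)\le1,\qquad\vartheta(3)<1. \tag{10}$$

Choose a smooth $\kappa$ with $0\le\kappa'\le1$, equal to the identity below $2$ and constant above $3$. Put $q(a)=\sqrt{\vartheta(T\kappa(a/T))}$. This function is $C^2$ and $C$-Lipschitz, and $\int q|q''|\le C\log T$. We apply it to vectors componentwise.

Choose a smooth $\gamma$ with $0\le\gamma'\le2$, equal to $0$ below $2$ and to $1$ above $3$. Put

$$\gamma_0=1,\qquad\gamma_i=\gamma(\zeta_i^+)+\gamma(\zeta_i^-),\qquad p_i=\gamma_{i-1}(1-\gamma_i)\,\sigma'(\zeta_i^+).$$

At most one of $\zeta_i^\pm$ is positive, so $\gamma_i\in[0,1]$. For $u\in R^T$, define

$$h(u)=\min_{S\subset\{1,\dots,T\},\ s\ge1}\Big[|S|+s+\frac1s\sum_{i\notin S}u_i^2\Big]. \tag{11}$$

Minimizing first over $s$ shows that $h$ is 2-Lipschitz. Also $1\le h\le T+1$. Finally, let

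$$H^\pm=h(q(\zeta^\pm)),\qquad G=H^+-H^-+\tfrac1{80}\max_ip_i,\qquad F=G/T+D. \tag{12}$$

This $F$ satisfies e) with $\Delta=10$.

*Lemma 6:* If $\zeta_i^\pm(x)\le0$ for all $i>T/2$, then $x$ is not $(1,10^{-7})$-stationary.

*Proof (Slope of $G$):* Fix $0<\tau\le1$ and increase all $z_i$ at unit speed. We claim that $G$ has derivative at least $1/4800$ almost everywhere, as long as $H^++H^-<T$.

Take a point where $H^+$, $H^-$ and $\max p_i$ are differentiable along this line. For either sign, let $(S,s)$ be optimal in (11). The corresponding term, $H^+$ or $-H^-$, has derivative

$$\frac1s\sum_{i\notin S}(q^2)'(\zeta_i)\ge0. \tag{13}$$

Optimality gives $q(\zeta_i)^2\le s\le T+1$ for $i\notin S$, and $q(\zeta_i)^2\ge s$ for $i\in S$. By (10), each $i\notin S$ has $\zeta_i<2T$ and $\zeta_i\le6s$.

If $s>1$, then $s^2=\sum_{i\notin S}\vartheta(\zeta_i)$, so (13) is at least $1/6$. If $s=1$ and some $i\notin S$ has $\zeta_i\ge2$, then (13) is at least $(2/3)^5>1/8$. Each $p_i$ has slope at most $5$ in absolute value. In both cases, $G$ has slope at least $1/16$.

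Suppose that neither case occurs for either sign. Then every $\zeta_i^\pm\ge2$ has its index in the corresponding $S$, and so exceeds $3$. Thus every $\gamma_i$ is locally constant, with value $0$ or $1$.

Since $H^++H^-<T$, some $\gamma_i$ is zero, and the first such index has $p_i>0$. Every positive $p_i$ equals $\sigma'(\zeta_i^+)$ with $-4<\zeta_i^+<2$. Its slope is at least $\sigma''(-4)>1/60$. The claim follows.

*(Points with $|x^\perp|<2$):* On $B(x;1)$ we have $\varrho<4$, so $\tau\le1$. At $x$, we have $H^++H^-\le T/2+2$. Moving from $x$ to another point of the ball changes each vector $q(\zeta^\pm)$ by a vector of squared norm at most

$$\sum_i|\text{change of }\zeta_i^\pm|\le\sqrt T/(8\eta)+T=T^2/400+T .$$

Here we used $(q^2)'\le1$. Hence $H^++H^-<T$ throughout the ball.

Along the unit vector $T^{-1/2}\sum v_i$, each $z_i$ has speed $T/400$, while $D$ has speed at most $200/T$. Moreover, $G$ is $C\sqrt T$-Lipschitz in $\tau$. So $F$ increases at a rate of at least $1/(400\cdot4800)-O(1/T)>10^{-7}$.

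*(Points with $|x^\perp|\ge2$):* Move along $x^\perp/|x^\perp|$ within $B(x;1)$. The $z_i$ are constant, and $\varrho$ increases at a rate of at least $1/2$. So $F$ increases at a rate of at least $(3/8)(1-C/\sqrt T)\ge1/4$.

In both cases, the opposite direction shows that $x$ is not stationary. ■

To realize $F$ as a response, we use the following extension theorem ([2]; see [19] for finite sets). Let numbers $e(a)$ and vectors $g(a)$ be given on a subset of a Euclidean space, with

$$e(a)\ge e(a')+g(a')\cdot(a-a')+|g(a)-g(a')|^2/(2M)$$

for all $a,a'$. Then they are the values and gradients of a convex function on the whole space whose gradient is $M$-Lipschitz.

Consider the nonnegative vector

$$\Xi=\big(q(\zeta^+)/T,\ q(\zeta^-)/T,\ p/T,\ W_1,\ W_2\big).$$

By (12), $F=P(\Xi)$ for a 4-Lipschitz function $P$ that is even in each coordinate and independent of the $v_i$. At the points $(u,P(u))$, prescribe the values $20|u|^2-P(u)^2$ and the gradients $(40u,-2P(u))$. The extension condition holds with $M=208$.

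Let $\Theta(u,t)$ be an extension, averaged over all sign changes of $u$. Then $\Theta(u,t)+t^2$ is minimized at $t=P(u)$, with value $20|u|^2$. Evenness and convexity give

$$0\le\partial_j\Theta\le208\,u_j\qquad\text{for } u_j\ge0. \tag{14}$$

Let $\rho$ vanish on $(-\infty,0]$ and satisfy $\rho''=q|q''|+\gamma'+|\gamma''|$. Let $\psi$ be convex and $C^2$, zero below $1$, with $\psi'=1$ above $2$. Put

$$N(\zeta)=\sum_{i,\pm}\rho(\zeta_i^\pm)+\sigma(\zeta_1^+)+\sum_{i\ge2,\pm}\psi\big(\zeta_{i-1}^\pm+\sigma(\zeta_i^+)\big),$$

$$\varphi(x,t)=\Theta(\Xi,t)+C_0T^{-2}N(\zeta)+W_1+W_2. \tag{15}$$

*Lemma 7:* For a suitable absolute constant $C_0$, the function (15) satisfies the hypotheses of Lemma 2 with $A=C\log n$.

*Proof:* First regard $\zeta$, $W_1$, $W_2$, $t$ as independent variables, on the convex set where $\zeta_i^++\zeta_i^-<0$ and $W_j\ge0$. For every direction $d$ in the variables $\zeta$, we claim that

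$$\sum_{i,\pm}(q|q''|)(\zeta_i^\pm)\,(d_i^\pm)^2+\sum_ip_i\,|d^T\nabla^2p_i\,d|\le C\,d^T\nabla^2N\,d. \tag{16}$$

Each $p_i$ is a product of three factors in $[0,1]$. Its second derivative is bounded by a constant times the sum of their absolute second derivatives and squared first derivatives. The terms involving $q$ and $\gamma$ are controlled by $\rho''$.

The remaining terms are at most $C\sigma''(\zeta_i^+)(d_i^+)^2$. They occur only if $p_i>0$, and then either $i=1$ or one of $\zeta_{i-1}^\pm$ exceeds $2$. The term $\sigma(\zeta_1^+)$, or the corresponding term in $\psi$, supplies this curvature. This proves (16).

Let $\Gamma=\Theta(\Xi,t)+C_0T^{-2}N$. At any point, replacing $\Theta$ by its tangent plane gives a $C^2$ function that touches $\Gamma$ from below. By (14) and (16), its Hessian at that point is positive semidefinite if $C_0$ is large. A continuous function with such a minorant at every point is convex. So $\Gamma$ is convex.

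The function $\Gamma$ is nondecreasing in $W_1$ and $W_2$. Its partial derivatives in $\zeta$ are at most $CT^{-2}\log T$ in absolute value. Now substitute $\zeta_i^\pm=\pm z_i-(2W_1-W_2)/8$ in any tangent plane of $\Gamma$. The result is an affine function of $(x,t)$, plus multiples of $W_1(x)$ and $W_2(x)$ with coefficients at least $-C(\log T)/T\ge-1$. Adding $W_1+W_2$ makes it convex. Since $\varphi$ is the supremum of these functions, it is convex.

The minimum of $\varphi+t^2$ is nonnegative and is attained at $t=F(x)$. The growth bounds follow from

$$|\Xi|+|F|\le C(1+|x|),\qquad N\le C\Big(T+\sum|z_i|\Big)\log T\le CT^2(1+|x|)\log T.\quad■$$

*Theorem 3:* Let $\delta\le1$, $\epsilon\le10^{-7}$, and $\Delta=10$. For all large $n$, there is a $\Lambda$, polynomial in $\log n$ and $1/\epsilon$, such that the following holds. Suppose that a randomized method using full calls finds, with probability at least $1/2$, a $(\delta,\epsilon)$-stationary point of every problem (4) satisfying a)–e). Then it makes at least $\frac13(n/\log n)^{1/3}$ calls in the worst case.

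*Proof:* Choose the frame $v_1,\dots,v_T$ uniformly at random. Let $\Pi_kx$ be the projection of $(x,1)$ onto the orthogonal complement of $(v_1,0),\dots,(v_k,0)$. It is never zero. Call $x$ *$k$-good* if

$$|x_i|<(\eta/2)\,|\Pi_kx|\qquad\text{for all } i>k .$$

This is an open condition.

*(Information at a Good Point):* Delete the constraints with $i>k$ from (9). A maximizer is then a combination of $(v_1,0),\dots,(v_k,0)$ and $\Pi_kx/|\Pi_kx|$, with last coefficient in $[0,1]$. At a $k$-good point it satisfies the deleted constraints. So $W_1$ and $W_2$ are locally determined by $v_1,\dots,v_k$.

Furthermore, $\varrho^2\ge(1-T\eta^2/4)|\Pi_kx|^2$, which gives $D>|\Pi_kx|/2$. Hence $\zeta_i^\pm<0$ for all $i>k$.

For $i>k+1$, the quantities $q(\zeta_i^\pm)$, $\rho(\zeta_i^\pm)$ and $p_i$ therefore vanish. So do the terms in $\psi$ with index $i$, since their arguments are below $\log2$. Thus, near $x$ and for all $t$, the function $\varphi$ is given by a formula involving only $v_1,\dots,v_{k+1}$.

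*(Probability of Good Points):* Fix the seed of a method that makes at most $T/2-1$ calls, and count its output as one more call. Run it, answering call $k+1$ from the formula just obtained. The point of call $k+1$ then depends only on $v_1,\dots,v_k$.

Given these vectors, each later $v_i$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. By the spherical cap bound [3], the point fails to be $k$-good with probability at most $2Te^{-n\eta^2/16}\le n^{-2}$.

So, with probability $1-o(1)$, all points are good. This run then coincides with the true one, and its output satisfies the hypothesis of Lemma 6. Lemmas 2 and 7 complete the proof. ■

## VI. An Application to Min–Max Problems and Separate Constraints

The min–max problem is the case $f_1=-f_2$ of (1). The constraints are *separate* if $g_2$ does not depend on $x$. Neither case admits the preceding lower bounds.

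*Corollary 1:* Let a)–e) hold. If the constraints are separate, or if $f_1=-f_2$, then $C\Lambda^6\Delta\,\delta^{-1}\epsilon^{-3}$ implicit calls with $r=0$ suffice to find a $(\delta,\epsilon)$-stationary point with probability at least $3/4$.

*Proof:* For separate constraints, add the follower's variational inequalities at $x$ and $x'$. By a) and c), this gives $|y(x)-y(x')|\le\Lambda^2|x-x'|$. For the min–max problem, $F=-V^0$, which is $C\Lambda^2$-Lipschitz on $U/2$. In both cases, the proof of Theorem 1 applies with $G=C\Lambda^3$. ■

This is the known bound for Lipschitz objectives [9]. It too is independent of the number and curvature of the constraints. The dependence on $n$ arises only when the constraints are unseparate and the game is not zero-sum.

## VII. Conclusion

For jointly convex followers with strong convexity and Slater's condition, the implicit function approach needs a number of lower level solutions that is linear in $n$, up to logarithmic factors. A randomized barrier method attains this order, and exact derivatives of the true response cannot improve it by more than logarithmic factors. Methods that examine the follower's entire problem still need polynomially many calls in $n$, on problems with polylogarithmic constants.

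Several limitations remain. For full calls, we have not closed the gap between the exponents $1/3$ and $1$. We make no claim that the powers of $\delta$ and $\epsilon$ in Theorem 1 are optimal, and that theorem does not treat upper level constraints. Finally, the constraint in our difficult problems has no uniform curvature bound; it amounts to an infinite family of linear inequalities. The lower bounds therefore do not exclude estimates that depend on the number and curvature of the constraints in place of $n$.

## References

[1] J. H. Alcantara, M. Inoue, and A. Takeda, "Improved KKT complexity for first-order bilevel optimization under weak lower-level convexity," arXiv:2609.39736, 2026.

[2] D. Azagra and C. Mudarra, "An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces," *J. Math. Anal. Appl.*, vol. 446, pp. 1167–1182, 2017.

[3] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge, England: Cambridge Univ. Press, 1997, pp. 1–58.

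[4] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," arXiv:1906.10655, 2019.

[5] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, pp. 71–120, 2020.

[6] L. Chen, K. Ji, and J. Zhang, "On the condition number dependency in bilevel optimization," arXiv:2511.22331, 2025.

[7] L. Chen, J. Xu, and J. Zhang, "On finding small hyper-gradients in bilevel optimization: Hardness results and improved analysis," arXiv:2301.00712, 2023.

[8] S. Conti, D. Faraco, and F. Maggi, "A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions," *Arch. Ration. Mech. Anal.*, vol. 175, pp. 287–300, 2005.

[9] A. Cutkosky, H. Mehta, and F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion," in *Proc. Int. Conf. Machine Learning*, 2023, pp. 6643–6670.

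[10] A. A. Goldstein, "Optimization of Lipschitz continuous functions," *Math. Program.*, vol. 13, pp. 14–22, 1977.

[11] X. Jiang, J. Li, M. Hong, and S. Zhang, "A barrier function approach for bilevel optimization with coupled lower-level constraints: Formulation, approximation and algorithms," arXiv:2410.10670, 2024.

[12] G. Kornowski, "The complexity of finding stationary points in nonsmooth nonconvex optimization," arXiv:2609.17780, 2026.

[13] G. Kornowski, "The exponential price of determinism in nonsmooth nonconvex optimization," arXiv:2609.23837, 2026.

[14] G. Kornowski, S. Padmanabhan, K. Wang, Z. Zhang, and S. Sra, "First-order methods for linearly constrained bilevel optimization," arXiv:2406.12771, 2024.

[15] G. Kornowski and O. Shamir, "An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization," arXiv:2307.04504, 2023.

[16] P. Mestres, A. Allibhoy, and J. Cortés, "Regularity properties of optimization-based controllers," arXiv:2311.13167, 2023.

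[17] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, vol. 10, pp. 451–463, 1994.

[18] K. Shimizu and E. Aiyoshi, "A new computational method for Stackelberg and min–max problems by use of a penalty method," *IEEE Trans. Automat. Contr.*, vol. AC-26, pp. 460–466, 1981.

[19] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, pp. 307–345, 2017.

[20] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie, "Complexity of finding stationary points of nonconvex nonsmooth functions," in *Proc. Int. Conf. Machine Learning*, 2020.
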